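\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\head}[1]{\bigskip\noindent\textbf{#1}}
\newcommand{\eop}{\hfill$\square$}
\begin{document}

\begin{center}
\textbf{Returning to Candour: Optimal Switching and Mixing\\ in a Model of Voluntary Disclosure}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} Gietzmann and Ostaszewski model a firm which, in a period of silence before a mandatory report, chooses between \textit{candid} (full) and \textit{sparing} (threshold) disclosure. They conclude, partly from numerical evidence, that constant pay-for-performance parameters allow at most one switch. We solve their control problem over all measurable policies, and find that this conclusion must be amended. With constant parameters the optimum is unique, and is either candid throughout, sparing--candid, or candid--sparing--candid. We give the boundaries between these regimes and the equations for the switching times. Two switches are optimal for an interval of pay ratios exactly when the news intensity exceeds an explicit threshold. A single switch from candid to sparing is never optimal. These results follow from a necessary and sufficient \textit{reservation rule}, valid when the pay ratio is constant and the scale of pay varies measurably between positive bounds. If instead the scale is constant and the ratio varies, the same threshold decides whether mixing can be optimal.

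\textbf{Mathematics Subject Classification:} 91G50; 49K15; 49J30.

\textbf{Keywords:} Voluntary disclosure; dynamic disclosure policy; bang-bang control; hidden convexity; pay-for-performance.

\section{Introduction}

What investors infer from a firm's silence depends on the reporting policy they believe it follows. If management release everything they learn, silence means there is no news. If management release only good news, silence is a reason to mark the firm down. Dye [Dye] determined this mark-down in a static setting, and Beyer and Dye [BeyD] showed in two periods why managers may want a reputation for releasing everything.

Gietzmann and Ostaszewski [GieO23] turn the choice between the two behaviours into a continuous-time control problem. For constant pay parameters they exclude mixing on intervals, and use the Pontryagin Principle to find two single-switch policies, one candid-first and one sparing-first. Their summary finding is that no second switch occurs. They offer an argument for this in the candid-first case, and numerical evidence in the sparing-first case.

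The objective, however, is not concave in the control, and the Pontryagin condition does not by itself identify the best policy. We show that a change of state variable makes the problem convex when the pay ratio is constant. This yields the global optimum. Their sparing-first policy is indeed optimal in the range they give for it. Their candid-first policy is never optimal: it always pays to end the opening candid spell earlier and to return to candour just before the mandatory date. The correct bound on the number of switches is two.

Subsection 1.1 discusses earlier work. Section 2 states the model and the results, Section 3 develops the reservation rule, and Section 4 gives examples. The main proofs are in Section 5. Section 6 treats multiple switching and mixing under time-varying pay, and Section 7 concludes. The Appendix contains a routine lemma and a list of symbols.

\subsection{Related Literature on Optimal Switching}

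The closest work is [GieO23]. Statement numbers, and our comments on those statements, refer to its arXiv version. Besides the model and its Pontryagin condition, several quantities in our solution already occur there:
the sparing-first switching equation and its range (Theorem 2b), candour at low intensity (Corollary 2), the constant $-h'(0)/h(0)^2$ (Lemma 3), and the relation between the two ends of a sparing spell (Proposition B). What we add is global optimality and uniqueness, the two-switch regime, and the theorems for time-varying pay. The sequel [GieO24] introduces litigation and works with at most one switching time. We do not treat its extended model.

The general ideas behind our proofs are classical. Sufficiency of the maximum principle under concavity is due to Mangasarian [Man]. Removing a linear control by integration by parts is the device of most rapid approach problems, as in Spence and Starrett [SpeS]. After our change of variable the problem resembles resource extraction with a capacity depending on the remaining stock, as studied by Anderson, Kellogg and Salant [AndKS], and our reservation level plays the part of the shadow price of that stock. The proofs below do not rely on results from these papers.

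\section{The model and the findings}

Time $0$ is the last disclosure and time $1$ is the next mandatory one. A \textit{policy} is a measurable map $\pi:[0,1]\to[0,1]$, where $\pi_t$ is the probability of sparing behaviour. Thus $\pi=0$ is candid and $\pi=1$ is sparing. Policies equal almost everywhere (a.e.) are identified. A policy is \textit{pure} if it takes only the values $0$ and $1$.

As in [GieO23, \S\S3.3--3.4], management keep to their policy and the market anticipates it. With news intensity $\lambda>0$, the valuation under silence solves
\[
\gamma_t'=-\lambda h(t)\pi_t\gamma_t,\qquad \gamma_0=1 .
\]
For $\pi\equiv1$ the solution is $\gamma^1_t=e^{-\lambda g(t)}$, where $g(t)=\int_0^th(s)\dd s$. Management maximize
\begin{equation}
J=\int_0^1(1-\pi_t)\,\beta_t\,[\gamma_t^1-\kappa_t\gamma_t]\dd t. \tag{obj}
\end{equation}
Here $\kappa_t=1-\alpha_t/\beta_t$ in terms of the pay-for-performance parameters $\alpha_t,\beta_t$. We call $\beta_t$ the \textit{scale} of pay and $\kappa_t$ the \textit{pay ratio}. `Optimal' always means maximizing $J$ over all policies.

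\head{Standing assumptions.} The function $h$ is continuous on $[0,1]$, positive on $[0,1)$, and $h(1)=0$. The functions $\beta_t,\kappa_t$ are measurable, $\beta_t$ lies between two positive constants, and $0<\kappa_t<1$.

\bigskip
Call $h$ \textit{regular} if, in addition, on $[0,1)$ it is $C^1$ and log-concave with $h'<0$. The Black--Scholes discount functions
\[
h(t)=2\Phi\bigl(\tfrac{\sigma}{2}(1-t)^q\bigr)-1,\qquad\sigma>0,
\]
with $q=1$ as in [GieO23] or $q=\frac12$ as in [GieO24], are regular. Indeed they are concave, because the normal distribution function $\Phi$ is increasing and concave on $[0,\infty)$.

Our results are expressed through the \textit{price of candour}
\[
w(t):=\frac{\beta_t\,e^{-\lambda g(t)}}{\lambda h(t)},\qquad 0\le t<1 .
\]
It is bounded on $[0,T]$ for each $T<1$, and tends to $\infty$ as $t\to1$. For constant $\kappa$ we also put
\[
z_t:=\kappa\gamma_t/\gamma_t^1 ,
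\]
which is non-decreasing under every policy, with $z_0=\kappa$.

\head{Theorem 1 (Reservation rule).} \textit{Let $\kappa$ be constant. Then an optimal policy exists, and the following hold.}

(i) \textit{A policy is optimal if and only if $z_1<1$ and the solution $\ell$ of}
\begin{equation}
\ell'=-\lambda h\,\frac{z}{1-z}\,(w-\ell)^+,\qquad \ell(1)=0, \tag{res}
\end{equation}
\textit{satisfies}
\begin{equation}
\pi=0\ \text{ a.e. on }\{w>\ell\},\qquad \pi=1\ \text{ a.e. on }\{w<\ell\}. \tag{rule}
\end{equation}

(ii) \textit{All optimal policies have the same reservation level $\ell$. It is non-increasing in $t$ and non-decreasing in $\kappa$. Every optimal policy is candid on some interval ending at $t=1$.}

(iii) \textit{Suppose $w$ is continuous, and $[0,1)$ splits into $N$ intervals on each of which $w$ is strictly monotone. Then the optimal policy is unique and pure, and has at most $N$ switches. For every regular $h$, every $\lambda$ and every $N\ge1$, some continuous $\beta_t$ and constant $\kappa$ attain this bound.}

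\bigskip
When $z_1<1$, equation (res), understood a.e., has a unique Lipschitz solution, since $hw$ is bounded and the right side is Lipschitz in $\ell$.

Call $w$ \textit{U-shaped} if it is continuous and, for some $t_*\in[0,1)$, strictly decreasing on $[0,t_*]$ and strictly increasing on $[t_*,1)$. This holds whenever $h$ is regular and $\beta_t$ is continuous and log-convex, for then $\log w$ is strictly convex. Constant and exponentially discounted scales are examples. For regular $h$ and constant $\beta$,
\begin{equation}
\frac{w'}{w}=h\,(\eta-\lambda),\qquad \eta(t):=-\frac{h'(t)}{h(t)^2}. \tag{slope}
\end{equation}
Here $\eta=(-h'/h)(1/h)$ increases strictly from $\eta_0:=\eta(0)>0$ to $\infty$. So $t_*=0$ if $\lambda\le\eta_0$, and otherwise $t_*>0$ solves $\eta(t_*)=\lambda$.

For U-shaped $w$, define $\hat t\in[t_*,1)$ by $w(\hat t)=w(0)$. For $\theta\in[t_*,\hat t\,]$ let $\rho(\theta)$ be the point of $[0,t_*]$ at which $w$ equals $w(\theta)$. For $\theta>\hat t$ let $\rho(\theta)=0$. On $[t_*,1)$ put
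\[
\Lambda(\theta):=\frac{\lambda h(\theta)}{\beta_\theta}\int_\theta^1\beta_s\dd s,\qquad
K(\theta):=\frac{e^{-\lambda g(\rho(\theta))}}{1+\Lambda(\theta)},
\]
and let $\kappa_C:=K(t_*)$ and $\kappa_S:=K(\hat t)$.

\head{Theorem 2 (The three regimes).} \textit{Let $\kappa$ be constant and $w$ U-shaped. Then $K$ increases continuously and strictly from $\kappa_C$ to $1$. The optimal policy is unique. If $\kappa\le\kappa_C$, it is candid throughout. If $\kappa>\kappa_C$, it is sparing on $[\theta_1,\theta_2)$ and candid elsewhere, where}
\[
K(\theta_2)=\kappa,\qquad\theta_1=\rho(\theta_2).
\]
\textit{In the latter case it is}

(a) \textit{candid--sparing--candid, with $0<\theta_1<t_*<\theta_2<1$, if $\kappa<\kappa_S$;}

(b) \textit{sparing--candid, with $\theta_1=0$, if $\kappa\ge\kappa_S$.}

\noindent\textit{The two-switch range $(\kappa_C,\kappa_S)$ is non-empty if and only if $t_*>0$.}

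\bigskip
For constant $\beta$, the switching times in (a) solve
\begin{equation}
\begin{gathered}
h(\theta_1)e^{\lambda g(\theta_1)}=h(\theta_2)e^{\lambda g(\theta_2)},\\
\kappa e^{\lambda g(\theta_1)}\,[1+\lambda(1-\theta_2)h(\theta_2)]=1 .
\end{gathered}\tag{two}
\end{equation}
In (b) only the second equation remains, with $\theta_1=0$. It is then the equation of [GieO23, Theorem 2b].

\head{Corollary 1 (Effect of news intensity).} \textit{Let $\beta,\kappa$ be constant and $h$ regular.}

(i) \textit{Two switches are optimal for some $\kappa$ if and only if $\lambda>\eta_0$.}

(ii) \textit{For each $\kappa$ there is $\lambda_C\in(0,\infty)$ such that candour throughout is optimal exactly when $\lambda\le\lambda_C$. For $\lambda>\lambda_C$ the time $\theta_2$ increases strictly with $\lambda$.}

(iii) \textit{For each $\kappa$ the optimum has exactly two switches for all large $\lambda$.}

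\bigskip
We can also list all the \textit{extremals}, meaning the policies that satisfy the Pontryagin condition (Section 3.2). This explains the coexistence of two equilibrium types noted in [GieO23], and ranks them.

\head{Corollary 2 (All extremals).} \textit{Let $\beta,\kappa$ be constant and $h$ regular. If $\kappa<e^{-\lambda g(t_*)}$, the optimum is the only extremal. Otherwise there is exactly one more. It is the policy of} [GieO23, Theorem 2a]\textit{, candid until the time $\tau$ with $e^{-\lambda g(\tau)}=\kappa$ and sparing afterwards. This policy is not even a local maximum in $L^1$. For fixed $\lambda>\eta_0$, the ratio of its payoff to the optimal payoff tends to $0$ as $\kappa\to1$.}

\bigskip
Finally we let the pay ratio vary, and determine how far the Non-mixing Theorem of [GieO23] extends.

\head{Theorem 3 (Threshold for mixing).} \textit{Let $\beta$ be constant and $h$ regular.}

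(i) \textit{For every measurable schedule $\kappa_t$, every optimal policy is pure on $[t_*,1]$. In particular, if $\lambda\le\eta_0$ then mixing is never optimal.}

(ii) \textit{Let $\lambda>\eta_0$. Let $\pi$ be any policy, other than $\pi\equiv1$, with $\pi=1$ on $[t_*,1]$. Then $\pi$ is the unique optimum for some continuous schedule $\kappa:[0,1]\to(0,1)$.}

\bigskip
So above the threshold any pattern of mixing before $t_*$ can be induced by a suitable contract.

\section{The reservation level}

\subsection{The reputational premium as state variable}

Write $a=\lambda h$, and describe a policy by its candour $u=1-\pi$. The logarithmic premium over the always-sparing valuation is
\[
x_t:=\log(\gamma_t/\gamma_t^1)=\int_0^t a\,u\dd s ,
\]
and (obj) becomes
\begin{equation}
J(u)=\int_0^1w\,(1-\kappa_te^{x})\,x'\dd t . \tag{prem}
\end{equation}
The product $aw=\beta\gamma^1$ is bounded, so the singularity of $w$ at $1$ causes no difficulty in the integrals below.

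For the rest of this section $\kappa$ is constant, so that $z=\kappa e^x$ and $z'=auz$. Put $r=z/(1-z)$ where $z<1$, and
\[
y:=x-z+\kappa,\qquad\text{so that}\qquad y_0=0,\quad y'=au(1-z),\quad J=\int_0^1wy'\dd t .
\]
The objective is linear in $y$. While $z<1$, the constraint reads $0\le y'\le a(1-z)$, and $1-z$ is a concave function of $y$, since its derivative $-r$ is decreasing. So the problem is convex in this region. The change of variable degenerates at $z=1$, which is where the non-optimal extremals will be found.

\subsection{The Pontryagin condition}

For a policy $u$ define
\[
p(t):=\int_t^1wz'\dd s=\kappa\int_t^1\beta u\gamma\dd s\ \ge0,\qquad \phi:=w(1-z)-p .
\]
Call $u$ an \textit{extremal} if $u=1$ a.e. on $\{\phi>0\}$ and $u=0$ a.e. on $\{\phi<0\}$. In the notation of [GieO23, \S3.4] the co-state is $\mu=-p/\gamma$, and $\phi$ has the sign of $\gamma^*-\gamma$. So this is their Optimality Rule, with ties left free.

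\head{Lemma 1.} \textit{An optimal policy exists for every schedule $\kappa_t$. If $\kappa$ is constant, every optimal policy is an extremal.}

\medskip
The standard proof is in the Appendix.

\head{Lemma 2.} \textit{Along an extremal, $z\le1$. On the interval where $z<1$, the function $\ell:=p/(1-z)$ satisfies} (rule) \textit{and the differential equation in} (res). \textit{If $z_1<1$, it is the solution of} (res).

\head{Proof.} If $\{z>1\}$ is non-empty, it is an interval $(s,1]$ with $z_s=1$. On it $\phi<0$, so $u=0$ a.e. and $z$ is constant, a contradiction.

Where $z<1$ we have $\phi=(1-z)(w-\ell)$. This gives (rule), and hence $u(w-\ell)=(w-\ell)^+$ a.e. The function $\ell$ is locally Lipschitz there, and
\[
\ell'=\frac{p'+\ell z'}{1-z}=-\frac{(w-\ell)\,auz}{1-z}=-ar(w-\ell)^+ .
\]
If $z_1<1$, then $\ell(1)=0$ because $p(1)=0$.\eop

\head{Lemma 3 (Keeping some candour for the end).} \textit{Let $u$ be an extremal with $z_1=1$, and let $\tau$ be the first time at which $z=1$. Then $\tau<1$, and there are strictly better policies arbitrarily close to $u$ in $L^1$.}

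\head{Proof.} After $\tau$ we have $z=1$ and $u=0$. So for $t<\tau$ the level $\ell(t)$ is an average of later prices:
\begin{equation}
\ell(t)=\int_t^\tau wz'\dd s\Big/\int_t^\tau z'\dd s . \tag{av}
\end{equation}
If $\tau=1$, this tends to $\infty$ as $t\to1$. But $\ell$ is non-increasing by Lemma 2. Hence $\tau<1$.

Let $x^*=\log(1/\kappa)=x_\tau$. For small $\varepsilon>0$ choose $s<\tau$ with $x_s=x^*-\varepsilon$, and $\theta>\tau$ with $\int_\theta^1a\dd t=\varepsilon$. As $\varepsilon\to0$ we have $s\to\tau$ and $\theta\to1$. Let $v$ equal $u$ on $[0,s]$, $0$ on $(s,\theta)$, and $1$ on $[\theta,1]$. Then $v\to u$ in $L^1$.

After time $s$ both policies raise $x$ from $x^*-\varepsilon$ to $x^*$. The policy $u$ does so during $[s,\tau]$, and $v$ during $[\theta,1]$. By (prem),
\[
J(v)-J(u)\ \ge\ \Bigl(\inf_{[\theta,1)}w-\sup_{[0,\tau]}w\Bigr)\int_{x^*-\varepsilon}^{x^*}(1-\kappa e^{\xi})\dd\xi .
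\]
This is positive for small $\varepsilon$, since $w(t)\to\infty$ as $t\to1$.\eop

\subsection{The loss from a deviation}

Put $E(\Delta):=e^\Delta-1-\Delta$, which is positive except at $\Delta=0$. A tilde marks quantities belonging to a second policy $v$, and $\Delta:=\tilde x-x$.

\head{Lemma 4 (Loss identity).} \textit{Suppose $u$ has $z_1<1$ and satisfies} (res) \textit{and} (rule). \textit{Then for every policy $v$,}
\begin{equation}
J(u)-J(v)=\int_0^1a(1-\tilde z)(w-\ell)(u-v)\dd t+\int_0^1(-\ell')E(\Delta)\dd t . \tag{loss}
\end{equation}
\textit{If $\tilde z_1\le1$, both integrands are non-negative a.e.}

\head{Proof.} Write $w=(w-\ell)+\ell$ and integrate by parts, using $\tilde y_0=\ell(1)=0$:
\[
J(v)=\int_0^1a(1-\tilde z)(w-\ell)v\dd t+\int_0^1(-\ell')\,\tilde y\dd t .
\]
By (res) and (rule), $a(w-\ell)u=-\ell'/r$. Substituting $v=u-(u-v)$ gives
\[
J(v)=-\int_0^1a(1-\tilde z)(w-\ell)(u-v)\dd t+\int_0^1(-\ell')\Bigl[\frac{1-\tilde z}{r}+\tilde y\Bigr]\dd t .
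\]
Since $1+1/r=1/z$ and $\tilde z/z=e^\Delta$, the square bracket equals
\[
\frac1r+\kappa+\tilde x-e^\Delta=\Bigl(\frac1r+\kappa+x-1\Bigr)-E(\Delta).
\]
The term in parentheses does not depend on $v$. Subtracting the formula for $J(v)$ from its special case $v=u$ gives (loss). Finally, $(w-\ell)(u-v)\ge0$ by (rule), and $\ell'\le0$ by (res).\eop

\section{Examples of optimal behaviour}

In both examples $\beta$ and $\kappa$ are constant.

\subsection{Example 1 (exact switching times)}

Take $h(t)=1-t$. This is regular, and up to a factor it is the small-$\sigma$ limit of the Black--Scholes function with $q=1$. Here $g(t)=t-t^2/2$ and $\eta_0=1$. Let
\[
\lambda=6\log2,\qquad\kappa=\frac{2^{-5/3}}{1+\frac23\log2}.
\]
Then $e^{\lambda g(1/3)}=2^{5/3}$ and $e^{\lambda g(2/3)}=2^{8/3}$, so $\theta_1=\frac13$ and $\theta_2=\frac23$ solve (two). By Theorem 2 the unique optimum is sparing exactly on the middle third of the period. Under silence the valuation stays at $1$, falls to $\frac12$ during the middle third, and then stays at $\frac12$.

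\subsection{Example 2 (Black--Scholes parameters)}

Take $q=1$, $\sigma=4$, $\lambda=9$ and $\kappa=3/13$. These values illustrate a single candid-first switch in [GieO23, Figure 2b].

Since $h(0)>0.95$, formula (max) of Section 5 gives $\kappa_C\le1/(1+9h(0))<1/9$. Next, $h(2/3)>0.49$, so $\lambda g(2/3)>2.9$ and
\[
h(2/3)e^{\lambda g(2/3)}>1>h(0).
\]
Thus $w(2/3)<w(0)$, so $\hat t>2/3$. It follows that $\Lambda(\hat t)<3$ and $\kappa_S>1/4$. Hence $\kappa_C<\kappa<\kappa_S$, and the optimum switches twice.

\section{Proofs}

\noindent\textbf{Proof of Theorem 1(i) and (ii).} By Lemmas 1--3 an optimal policy exists, and every optimal policy has $z_1<1$ and satisfies (res) and (rule). Conversely, let $u$ satisfy these conditions and let $v$ be optimal. Then $\tilde z_1<1$, so $J(u)\ge J(v)$ by Lemma 4. This proves (i).

Suppose $u$ and $v$ both satisfy the conditions of (i). Applying Lemma 4 in both directions gives $J(u)=J(v)$, so both integrals in (loss) vanish. As $\ell'<0$ a.e. on $\{w>\ell\}$, we get $\tilde z=z$ a.e. on that set. Therefore $\ell$ also solves (res) with $\tilde z$ in place of $z$, and so $\ell=\tilde\ell$.

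Lemma 4 and this argument apply equally on any interval $[s,1]$, with $z_s$ in place of $\kappa$ and with $x$ measured from time $s$. So two solutions of (res) and (rule) on $[s,1]$ that stay below $z=1$ and share the value $z_s$ have the same level on $[s,1]$.

Now take optimal policies for two ratios $\kappa>\tilde\kappa$. Let $s$ be the first time at which $z=\tilde z$, or $s=1$ if there is none. Then $\ell=\tilde\ell$ on $[s,1]$ and $r>\tilde r$ on $[0,s)$. Suppose $\ell(t_0)<\tilde\ell(t_0)$ for some $t_0<s$, and let $t_1\le s$ be the next time at which the levels agree. On $(t_0,t_1)$,
\[
(\tilde\ell-\ell)'=a\bigl[r(w-\ell)^+-\tilde r(w-\tilde\ell)^+\bigr]\ge0 ,
\]
so they cannot agree at $t_1$. Hence $\ell\ge\tilde\ell$ everywhere.

Monotonicity in $t$ is immediate from (res). Since $\ell$ is bounded and $w(t)\to\infty$, (rule) forces candour near $t=1$.\eop

\bigskip
The count of switches rests on the following observation.

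\head{Lemma 5 (Single crossing).} \textit{Let $\ell$ be the optimal reservation level and $I\subset[0,1)$ an interval. If $w$ is strictly increasing on $I$, so is $w-\ell$. If $w$ is strictly decreasing on $I$ and $w(t_0)\le\ell(t_0)$ for some $t_0\in I$, then $w<\ell$ at all later points of $I$.}

\head{Proof.} The first claim holds because $\ell$ is non-increasing. For the second, put $D(t)=\ell(t_0)-\ell(t)\ge0$ for $t\ge t_0$ in $I$. Then $w-\ell\le D$, so $D'\le arD$, with $D(t_0)=0$ and $ar$ bounded. Gronwall's inequality gives $D=0$. Hence $\ell(t)=\ell(t_0)\ge w(t_0)>w(t)$ for $t>t_0$.\eop

\head{Proof of the bound in Theorem 1(iii).} By Lemma 5 the continuous function $w-\ell$ has at most one zero in each of the $N$ intervals. Since $\ell$ is common to all optimal policies, (rule) determines the optimum off these zeros. So it is unique and pure, with at most $N$ switches. Attainment of the bound is proved in Section 6.\eop

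\head{Proof of Theorem 2.} On $[t_*,1)$ the function $\rho$ is continuous and non-increasing, and vanishes from $\hat t$ onwards. Also
\[
\Lambda(\theta)=\frac{\gamma^1_\theta}{w(\theta)}\int_\theta^1\beta_s\dd s
\]
decreases continuously and strictly to $0$. This proves the claim about $K$. In particular $\kappa_C<\kappa_S$ if and only if $t_*<\hat t$, which is equivalent to $t_*>0$.

The optimum is unique by Theorem 1(iii). If it is candid on $[t,1]$, where $t\ge t_*$, then $\gamma$ is constant there. So $p(t)=\kappa\gamma_t\int_t^1\beta_s\dd s=w(t)z_t\Lambda(t)$, and
\begin{equation}
(1-z_t)\bigl(w(t)-\ell(t)\bigr)=\phi(t)=w(t)\bigl[1-z_t(1+\Lambda(t))\bigr]. \tag{end}
\end{equation}

\textit{Case 1: $w(t_*)\ge\ell(t_*)$.} By Lemma 5, $w>\ell$ except possibly at $t_*$, so the optimum is candid throughout. Then $z_{t_*}=\kappa e^{\lambda g(t_*)}$. Since $\rho(t_*)=t_*$, equation (end) at $t_*$ gives $\kappa\le K(t_*)=\kappa_C$.

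\textit{Case 2: $w(t_*)<\ell(t_*)$.} By Lemma 5 the set $\{w<\ell\}$ is an interval with endpoints $\theta_1\le t_*<\theta_2<1$, and $w>\ell$ outside $[\theta_1,\theta_2]$. By (res), $\ell$ is constant on $[\theta_1,\theta_2]$, with value $w(\theta_2)$. If $\theta_1>0$ then $w(\theta_1)=w(\theta_2)$. If $\theta_1=0$ then $w(0)\le w(\theta_2)$. Either way $\theta_1=\rho(\theta_2)$. Since $z_{\theta_2}=\kappa e^{\lambda g(\theta_1)}$, equation (end) at $\theta_2$ gives $\kappa=K(\theta_2)>\kappa_C$.

The cases are exhaustive, so they correspond exactly to $\kappa\le\kappa_C$ and $\kappa>\kappa_C$. In Case 2 we have $\theta_1>0$ if and only if $\theta_2<\hat t$, that is, $\kappa<\kappa_S$. Then also $\theta_1<t_*$, because $w(\theta_1)=w(\theta_2)>w(t_*)$.\eop

\head{Proof of Corollary 1.} Part (i) follows from Theorem 2 and (slope).

(ii) The $t$-derivative of $e^{\lambda g}[1+\lambda(1-t)h]$ is $\lambda e^{\lambda g}(1-t)h^2(\lambda-\eta)$. So this function is greatest at $t_*$, and
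\begin{equation}
1/\kappa_C=\max_{0\le t\le1}e^{\lambda g(t)}[1+\lambda(1-t)h(t)]. \tag{max}
\end{equation}
The right side increases continuously and strictly from $1$ to $\infty$ with $\lambda$. This gives $\lambda_C$.

Let $\lambda_C<\lambda<\lambda'$ and $\theta=\theta_2(\lambda)$. If $\theta\le t_*(\lambda')$, then $\theta<\theta_2(\lambda')$ at once. Otherwise $K(\theta)$ is defined for both intensities. We have $\rho(\theta)=\min\{s\ge0:w(s)\le w(\theta)\}$, and $w(s)/w(\theta)$ increases with the intensity when $s<\theta$. So $\rho(\theta)$ does not decrease on passing from $\lambda$ to $\lambda'$. Hence $K_{\lambda'}(\theta)<K_\lambda(\theta)=\kappa$, and again $\theta<\theta_2(\lambda')$.

(iii) As $\lambda\to\infty$ we have $t_*\to1$, so $\kappa_C\le e^{-\lambda g(t_*)}\to0$. The equation $w(\hat t)=w(0)$ gives
\[
\Lambda(\hat t)\le\lambda h(\hat t)=\lambda h(0)e^{-\lambda g(\hat t)}\to0 ,
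\]
so $\kappa_S\to1$.\eop

\head{Proof of Corollary 2.} An extremal with $z_1<1$ is the optimum, by Lemma 2 and Theorem 1. Any other extremal has $z_1=1$. Let $\tau<1$ be as in Lemma 3.

By (av), $\ell(t)\to w(\tau)$ as $t\uparrow\tau$. Since $\ell$ is non-increasing, $\ell\ge w(\tau)$ on $[0,\tau)$. If $\tau>t_*$, then (av) gives $\ell(t)<w(\tau)$ for $t_*<t<\tau$, a contradiction. So $\tau\le t_*$, and now (av) gives $\ell<w$ on $[0,\tau)$. The policy is therefore candid up to $\tau$ and sparing afterwards. The condition $z_\tau=1$ reads $\kappa=e^{-\lambda g(\tau)}$, so $\kappa\ge e^{-\lambda g(t_*)}$.

Conversely, if $\kappa\ge e^{-\lambda g(t_*)}$, this policy exists and has $\tau\le t_*$. For it,
\[
\phi(t)=\int_t^\tau\bigl(w(t)-w(s)\bigr)z_s'\dd s>0\quad(t<\tau),\qquad\phi(t)=0\quad(t\ge\tau).
\]
So it is an extremal. By Lemma 3 it is not a local maximum.

Put $x^*=\log(1/\kappa)$ and $d=\int_0^{x^*}(1-\kappa e^\xi)\dd\xi$. By (prem) this extremal earns at most $w(0)d$. The policy that is candid only on $[\theta,1]$, where $\int_\theta^1a\dd t=x^*$, earns at least $d\inf_{[\theta,1)}w$. As $\kappa\to1$ we have $\theta\to1$, so the ratio tends to $0$.\eop

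\head{Remark.} Two steps in [GieO23] account for the difference in conclusions. First, Proposition 1 there takes the Pontryagin condition to be sufficient. For constant $\kappa$ it is sufficient exactly when $z_1<1$, and the candid-first policy has $z_1=1$. Second, for a candid--sparing--candid policy with constant parameters,
\[
\frac1\beta\frac{\partial J}{\partial\theta_1}=e^{-\lambda g(\theta_1)}-\kappa-\kappa\lambda h(\theta_1)(1-\theta_2)e^{\lambda[g(\theta_1)-g(\theta_2)]}.
\]
The last term is the effect of $\theta_1$ on pay during the final candid spell. It is missing from the first-order condition in Theorems 3a and 3b there, from which the exclusion of a second switch is deduced.

\section{Multiple switching and mixing}

We first show that a varying scale of pay can produce any number of switches, even with a constant ratio.

\head{Attainment of the bound in Theorem 1(iii).} Let $w_0=\gamma^1/a$ be the price for $\beta\equiv1$, which is U-shaped. Fix $T<1$ beyond its minimum point, and put $M=w_0(T)$ and $C=M/\min w_0\ge1$. Choose $\kappa$, and then $\varepsilon$, so that
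\[
\frac{\kappa C}{1-\kappa}<M,\qquad0<\varepsilon<\kappa(1-T)e^{-\lambda g(1)}.
\]
In particular $\varepsilon<M$. Let $w=w_0$ on $[T,1)$. On $[0,T]$ let $w$ be piecewise linear with $N$ pieces, with vertex values alternating between $\varepsilon$ and $M$ and ending with $w(T)=M$. Then $w$ has $N$ intervals of strict monotonicity. It is the price for the scale $\beta=w/w_0$, which is continuous, positive, at most $C$, and equal to $1$ after $T$.

For the optimal policy, $\ell\le\ell(0)=p(0)/(1-\kappa)\le\kappa C/(1-\kappa)<M$. So it is candid on $[T,1]$. Hence on $[0,T]$,
\[
\ell\ge\ell(T)\ge p(T)\ge\kappa(1-T)e^{-\lambda g(1)}>\varepsilon .
\]
Thus $w-\ell$ alternates in sign at the $N+1$ vertices, and there are $N$ switches.\eop

\bigskip
We turn to a varying ratio. Now $\beta$ is constant and $h$ is regular. By (slope), $w$ is $C^1$, with $w'<0$ on $[0,t_*)$ and $w'>0$ on $(t_*,1)$.

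\head{Proof of Theorem 3(i).} Suppose $0<u<1$ on a subset of $(t_*,1)$ of positive measure. Then there are a compact interval $I\subset(t_*,1)$, a number $\delta>0$, and a set $S\subset I$ of positive measure on which $\delta\le u\le1-\delta$. Split $S$ into two sets $S_+,S_-$ of equal measure, and put
\[
\psi(t)=\int_0^t(\mathbf 1_{S_+}-\mathbf 1_{S_-})\dd s,\qquad x^\pm=x+\log(1\pm\varepsilon\psi).
\]
The function $\psi$ vanishes outside $I$, but not identically. The controls $u^\pm=(x^\pm)'/a$ agree with $u$ a.e. off $S$, and differ from it uniformly by $O(\varepsilon)$ on $S$. So they are policies for small $\varepsilon>0$.

By (prem), $J=\int_0^1 wx'\dd t-\int_0^1 w\kappa_t(e^x)'\dd t$. The second integral is linear in $e^x$, and $e^{x^+}+e^{x^-}=2e^x$. Therefore
\begin{align*}
J(u^+)+J(u^-)-2J(u)&=\int_Iw\,[\log(1-\varepsilon^2\psi^2)]'\dd t\\
&=-\int_Iw'\log(1-\varepsilon^2\psi^2)\dd t>0 .
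\end{align*}
So $u$ is not optimal.\eop

\head{Proof of Theorem 3(ii).} Write $T=t_*>0$ and $u=1-\pi$. By hypothesis $x_1=x_T>0$. We first implement $u$ by a schedule tending to $1$ at $t=1$, and then cap that schedule.

\textbf{Step 1.} Define
\[
B(t)=\begin{cases}
w(T)e^{-x_T}+\int_t^T(-w'(s))e^{-x_s}\dd s,&0\le t\le T,\\[2pt]
B(T)+w(t)-w(T),&T<t<1,
\end{cases}
\]
and $\kappa_t=B(t)/w(t)$. Since $x\ge0$ and $x_T>0$, we have $0<B<w$. So $\kappa_t$ is continuous on $[0,1)$ with values in $(0,1)$. On $[T,1)$ it increases to $1$, because $w-B$ is constant there.

For any policy $v$ and any $t\ge T$,
\begin{align*}
w(t)-B(t)e^{\tilde x_t}&=w(T)-B(T)e^{\tilde x_t}-(w(t)-w(T))(e^{\tilde x_t}-1)\\
&\le w(T)-B(T)e^{\tilde x_t}.
\end{align*}
Insert this in (prem), and integrate by parts on $[0,T]$, where $B'=w'e^{-x}$. With $\Delta=\tilde x-x$ we obtain
\[
J(v)\le B(0)+w(T)(\tilde x_1-e^{\Delta_1})+\int_0^T(-w')(\tilde x-e^{\Delta})\dd t ,
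\]
with equality for $v=u$. Hence
\begin{equation}
J(u)-J(v)\ge w(T)E(\Delta_1)+\int_0^T(-w')E(\Delta)\dd t . \tag{gap}
\end{equation}
If $J(v)\ge J(u)$, then $\tilde x=x$ on $[0,T]$ and $\tilde x_1=x_1=\tilde x_T$. So $v=u$.

\textbf{Step 2.} Every $\Delta$ is Lipschitz with constant $\lambda h(0)$. So there is $c>0$, independent of $v$, such that the integral in (gap) is at least $c$ whenever $|\Delta_T|\ge x_T/2$. Choose $\bar\kappa<1$ with
\[
\bar\kappa>\max_{[0,T]}\kappa_t,\qquad\bar\kappa>e^{-x_T/2},\qquad\beta(1-\bar\kappa)<c .
\]
The schedule $\min(\kappa_t,\bar\kappa)$ extends continuously to $[0,1]$, with values in $(0,1)$. It differs from $\kappa_t$ only on a final interval $(T',1)$ with $T'>T$. Let $\bar J$ be its objective. Then $\bar J(u)=J(u)$, and $\bar J\le J+\beta(1-\bar\kappa)$ because $\gamma\le1$.

Let $v$ maximize $\bar J$, as Lemma 1 permits. Then $J(u)-J(v)\le\beta(1-\bar\kappa)<c$, so $\tilde x_T>x_T/2$ by (gap). Hence $\bar\kappa e^{\tilde x}>1$ on $(T',1)$, where candour therefore earns a strictly negative amount. As this is a final interval, optimality forces $v=0$ on it. So $J(v)=\bar J(v)\ge\bar J(u)=J(u)$, and $v=u$ by Step 1.\eop

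\section{Conclusions}

With a constant pay ratio, management are candid when the price of candour exceeds a non-increasing reservation level. The price grows without bound as the mandatory date approaches, so the optimal policy always ends in candour. With constant parameters and a Black--Scholes discount function there is at most one sparing spell, and when news is frequent enough it lies strictly inside the period. Further switches need time-varying pay. With a constant scale, mixing needs both a varying ratio and a news intensity above $\eta_0$.

These conclusions concern the deterministic problem (obj), posed for a period of silence with management committed to their policy. We have not treated an objective that also counts pay after a later voluntary disclosure.

\section{References}

\noindent[AndKS] S. T. Anderson, R. Kellogg and S. W. Salant: Hotelling under pressure. J. Political Economy 126.3, 984--1026 (2018)

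\smallskip\noindent[BeyD] A. Beyer and R. A. Dye: Reputation management and the disclosure of earnings forecasts. Review of Accounting Studies 17, 877--912 (2012)

\smallskip\noindent[Dye] R. A. Dye: Disclosure of nonproprietary information. J. Accounting Research 23, 123--145 (1985)

\smallskip\noindent[GieO23] M. B. Gietzmann and A. J. Ostaszewski: The kind of silence: managing a reputation for voluntary disclosure in financial markets. Annals of Finance 19 (2023); arXiv:2210.11315

\smallskip\noindent[GieO24] M. B. Gietzmann and A. J. Ostaszewski: Damages and materiality: effects on voluntary disclosure. arXiv:2410.13878

\smallskip\noindent[Man] O. L. Mangasarian: Sufficient conditions for the optimal control of nonlinear systems. SIAM J. Control 4, 139--152 (1966)

\smallskip\noindent[SpeS] M. Spence and D. Starrett: Most rapid approach paths in accumulation problems. International Economic Review 16, 388--403 (1975)

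\section*{Appendix}

\noindent\textbf{Proof of Lemma 1.} The policies form a weakly sequentially compact subset of $L^2[0,1]$. If $u^n\to u$ weakly, then $x^n\to x$ pointwise and boundedly. Since $aw$ is bounded, $aw(1-\kappa_te^{x^n})$ then converges strongly in $L^2$. Hence
\[
J(u^n)=\int_0^1aw(1-\kappa_te^{x^n})u^n\dd t\to J(u),
\]
and the maximum is attained.

Now let $\kappa$ be constant and $u$ optimal. For any policy $v$, differentiation under the integral and Fubini's theorem give
\begin{align*}
0&\ge\frac{\mathrm d}{\mathrm d\varepsilon}J\bigl(u+\varepsilon(v-u)\bigr)\Big|_{\varepsilon=0+}\\
&=\int_0^1aw(1-z)(v-u)\dd t-\int_0^1w(t)z_t'\int_0^ta(v-u)\dd s\dd t\\
&=\int_0^1a\phi\,(v-u)\dd t .
\end{align*}
Take $v=\mathbf 1_{\{\phi>0\}}$. The last integrand is then non-negative, so it vanishes a.e. Thus $u$ is an extremal.\eop

\head{Symbols list:}

$\pi,\ u=1-\pi$: probabilities of sparing and of candid behaviour, \S\S2, 3.1;

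$\beta,\ \kappa$: scale of pay and pay ratio, \S2;

$\lambda,\ h,\ g,\ a=\lambda h$: news intensity and discount functions, \S\S2, 3.1;

$w,\ \ell$: price of candour and reservation level, \S2;

$x=\log(\gamma/\gamma^1),\ z=\kappa e^x,\ r=z/(1-z)$: state variables, \S3.1;

$t_*,\ \hat t$: minimum point of $w$, and time of its return to $w(0)$, \S2;

$\eta_0,\ \kappa_C,\ \kappa_S$: regime boundaries, \S2;

$p,\ \phi$: rescaled co-state and switching function, \S3.2.

\end{document}
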